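# SHARP REGRET RATES FOR EQUICONTINUOUS RISKS IN COMPOUND GAUSSIAN SHIFT EXPERIMENTS ON SOLID QUADRATICALLY CONVEX COMPACTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimax compound regret for the hardest loss whose risks have a given concave modulus of equicontinuity is determined up to absolute constants, for large $n$. The component is a Gaussian shift experiment on a compact, solid, quadratically convex subset of $\ell_2$ of dimension at least two. One full support hyperprior gives admissible rules that meet the bound for all such losses, and one two-action loss prevents any rule from improving its order. For Lipschitz risks on an ellipsoid, the rate is the arithmetic mean of the $\log n/\log\log n$ longest semi-axes. It is of order $\log\log n/\log n$ if and only if the semi-axes are summable. The lower bound uses secret sharing to construct priors with equal moments and distant supports.

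*AMS subject classifications.* Primary 62C25; secondary 62C20, 62C15, 41A17.

*Key words and phrases.* Compound Bayes rules, minimax regret, full support hyperprior, Gaussian shift experiment, moment matching, Wasserstein deconvolution.

## 1. Introduction, notation and preliminaries

This paper asks how fast the convergence in Theorem 4.2 of Majumdar (1996) can be. That theorem gives *asymptotically optimal* compound Bayes rules for compact Gaussian shift experiments with bounded, equicontinuous risks, but no rate. We first fix notation and recall the compound problem. We then summarize the results, relate them to earlier work and describe the compound Bayes rules.

For a sequence $\theta$, put $\|\theta\|_q:=(\sum_j|\theta_j|^q)^{1/q}$ and $\|\theta\|:=\|\theta\|_2$. Setting the coordinates outside $J$ to zero gives $\theta_J$, and $\omega_J$ is the image of a measure $\omega$ under this map. The parameter set $\Theta\subset\ell_2$ is compact, $D:=\max_\Theta\|\theta\|$, and $\Omega$ is the set of probabilities on $\Theta$. The Wasserstein distance $W(\omega,\pi)$ is the least value of $E\|\theta-\eta\|$ over couplings of $\omega$ and $\pi$. The letters $c,C$ denote positive absolute constants and $K$ denotes constants depending only on $D$. "Large $n$" means $n\ge n_0(\Theta)$.

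The component observation has law $P_\theta$, that of $\theta$ plus a sequence of iid standard normal variables. Write $P_\omega:=\int P_\theta\,d\omega$. Given an action space and a loss $L$, a component rule $t$ has risk $R(t,\theta)$ and Bayes risk $R(t,\omega)$. We assume that Bayes rules $\tau_\omega(x)$ exist and are jointly measurable, and put $r(\omega):=R(\tau_\omega,\omega)$.

In the compound problem of Robbins (1951), independent $X_i\sim P_{\theta_i}$, $i\le n$, are observed, and each decision $t_i$ may use all of them. If $G_n$ is the empirical distribution of $\boldsymbol\theta\in\Theta^n$, the *modified regret* is

$$D_n(\mathbf t,\boldsymbol\theta):=n^{-1}\sum_{i=1}^nE\,L(t_i,\theta_i)-r(G_n).$$

Let $\varphi$ be continuous, concave and nondecreasing on $[0,\infty)$, with $\varphi(0)=0$. Let $\mathcal L_\varphi$ be the class of losses with bounded risks such that

$$|R(t,\theta)-R(t,\eta)|\le\varphi(\|\theta-\eta\|)\qquad\text{for all }t,\theta,\eta.\tag{1.1}$$

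Every loss covered by Majumdar's theorem lies in some $\mathcal L_\varphi$.

Throughout, $\Theta$ has dimension at least two and two further properties. It is *solid*: if $\theta\in\Theta$ and $|\eta_j|\le|\theta_j|$ for all $j$, then $\eta\in\Theta$. It is also *quadratically convex*: the set $\{(\theta_j^2)_j:\theta\in\Theta\}$ is convex. Such sets are convex, and they include ellipsoids and hyperrectangles. Define

$$\mathcal E(k):=\sup_{\theta\in\Theta}\ \inf_{J\text{ finite}}\Big\{\frac{\|\theta_J\|_{2/3}}{k}+\|\theta_{J^c}\|\Big\},\qquad k_n:=\Big\lceil\frac{\log n}{\log\log n}\Big\rceil.\tag{1.2}$$

Our result is that, for large $n$,

$$c\,\varphi(\mathcal E(k_n))\le\sup_{L\in\mathcal L_\varphi}\ \inf_{\mathbf t}\ \sup_{\boldsymbol\theta\in\Theta^n}D_n(\mathbf t,\boldsymbol\theta)\le C\,\varphi(\mathcal E(k_n)).\tag{1.3}$$

The upper bound is attained by admissible Bayes rules from a hyperprior depending only on $\Theta$ (Theorem 5.1). The lower bound holds for a two-action loss that does not depend on $n$ (Theorem 5.2). Individual losses in $\mathcal L_\varphi$ may allow faster rates. Section 2 evaluates $\mathcal E$. On Sobolev ellipsoids the rate has an elbow at smoothness one, and sets with the same order of metric entropy can have different rates. Sections 3 and 4 supply the main steps for the two bounds.

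Datta (1991) and Majumdar (1996) proved asymptotic optimality of hyperprior rules without rates. For squared error on the line, nearly parametric regret bounds are given by Jiang and Zhang (2009), Polyanskiy and Wu (2021) and Chen and Wu (2026). Ignatiadis and Kankanala (2026) and Cannella, Teh, Han and Polyanskiy (2026) obtain such bounds for hyperprior rules.

The work closest to (1.3) concerns nonsmooth functionals and deconvolution. The order $\log\log n/\log n$ on a bounded interval appears in Cai and Low (2011) and, for the distance $W$, in Wu and Yang (2020). Their moment matching method goes back to Lepski, Nemirovski and Spokoiny (1999). Nguyen (2013) and Dedecker and Michel (2013) treat fixed dimension. Doss, Wu, Yang and Zhou (2023) treat finite mixtures in high dimension, and Lei (2020) treats noiseless samples in Hilbert space. We know of no earlier sharp rate for the present problem, or for the corresponding deconvolution problem, in infinite dimension.

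Quadratic convexity and the use of a hardest inscribed rectangle come from Donoho, Liu and MacGibbon (1990). The smoothing in Theorem 4.1 follows the Jackson theorems of Newman and Shapiro (1964) and Yudin (1976), and the inversion inequalities of Nguyen (2013). For the connection between secret sharing and polynomial approximation, see Bogdanov, Ishai, Viola and Williamson (2016).

Finally, let $\Lambda$ be a hyperprior on $\Omega$. Let $\beta^{(i)}$ be the posterior mean of $\omega$ given all observations except $X_i$, computed as if they were iid $P_\omega$ with $\omega\sim\Lambda$. By (1.4) of Majumdar (1996), a compound Bayes rule versus $\int\omega^n\,d\Lambda$ is

$$t_{\Lambda,i}:=\tau_{\beta^{(i)}}(X_i).\tag{1.4}$$

## 2. The experiment and its parameter set

Let $\mu:=P_0$, and let $p_\theta$ and $p_\omega$ be the $\mu$-densities of $P_\theta$ and $P_\omega$. Put

$$v(\omega,\pi):=\sup_A|P_\omega A-P_\pi A|,\qquad d(\omega,\pi):=\|p_\omega-p_\pi\|_{L_2(\mu)}.$$

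Expanding $\mu(p_\theta p_\eta)=e^{\langle\theta,\eta\rangle}$ gives

$$d(\omega,\pi)^2=\sum_{l\ge1}\Delta_l(\omega,\pi)^2,\qquad \Delta_l(\omega,\pi):=\frac{\|\int\theta^{\otimes l}\,d(\omega-\pi)\|}{\sqrt{l!}}\le\frac{2D^l}{\sqrt{l!}}.\tag{2.1}$$

Consequently $d\le K$, coordinate projections contract $d$, and $d(\delta_\theta,\delta_\eta)\le K\|\theta-\eta\|$.

**LEMMA 2.1.** *We have $v\le d\le Kv^{1/3}$ and $P_\omega(p_\omega/p_\pi)\le1+Kd(\omega,\pi)$.*

PROOF. Since $\mu p_\theta^q=\exp(q(q-1)\|\theta\|^2/2)$, Jensen's inequality bounds the $L_4(\mu)$ norms of $p_\omega$ and $1/p_\omega$ by $K$. For $f:=p_\omega-p_\pi$, Hölder's inequality gives

$$\|f\|_{L_1}\le\|f\|_{L_2}\le\|f\|_{L_1}^{1/3}\|f\|_{L_4}^{2/3}$$

and

$$P_\omega(p_\omega/p_\pi)-1=\mu(f^2/p_\pi)\le\|f\|_{L_2}\|f\|_{L_4}\|1/p_\pi\|_{L_4}.\qquad\square$$

The next lemma and Section 3 use only that $\Theta$ is compact and solid, with $D>0$. Write $[k]:=\{1,\dots,k\}$ and $A_k:=\sup_\Theta\|\theta_{[k]}\|_{2/3}$.

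**LEMMA 2.2.** *The sequence $\mathcal E(k)$ is nonincreasing and tends to zero, while $k\mathcal E(k)$ is nondecreasing and at least $D$. Moreover,*

$$\frac{A_k}{\sqrt2\,k}\le\mathcal E(k)\le\frac{A_k}{k}+\sup_\Theta\|\theta_{[k]^c}\|.\tag{2.2}$$

PROOF. The monotonicity statements, the equality $\mathcal E(1)=D$ and the upper bound follow from (1.2). A vector $y$ with at most $m$ nonzero coordinates has $\|y\|_{2/3}\le m\|y\|$. Thus $\mathcal E(k)\le mD/k+\sup_\Theta\|\theta_{[m]^c}\|$ for every $m$, and compactness gives $\mathcal E(k)\to0$. If $\theta$ is supported on $[k]$, then for every $J$,

$$\|\theta\|_{2/3}\le\sqrt2\,(\|\theta_J\|_{2/3}+\|\theta_{J^c}\|_{2/3})\le\sqrt2\,(\|\theta_J\|_{2/3}+k\|\theta_{J^c}\|).$$

This proves the lower bound. $\square$

**2.1. Examples of parameter sets.** By (1.2) and (2.2), $\mathcal E(k)$ has order $1/k$ if and only if $\Theta$ is bounded in $\ell_{2/3}$.

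Let $\Theta=\{\theta:\|(\theta_j/a_j)_j\|_p\le1\}$ with $2\le p\le\infty$. Hölder's inequality and its case of equality give $A_k=\|a_{[k]}\|_\rho$, where $1/\rho=3/2-1/p$. For an ellipsoid, that is, $p=2$ and $a_j\downarrow0$, we obtain

$$\frac{a_1+\dots+a_k}{\sqrt2\,k}\le\mathcal E(k)\le2\,\frac{a_1+\dots+a_k}{k}.$$

Next take $a_j=j^{-s-1/2+1/p}$ with $s>0$. The coordinates in $(m,2m]$ then have Euclidean norm at most $m^{-s}$, so the last term of (2.2) is $O(k^{-s})$. Hence

$$\mathcal E(k)\asymp\begin{cases}k^{-s},&s<1,\\ k^{-1}(\log k)^{3/2-1/p},&s=1,\\ k^{-1},&s>1.\end{cases}$$

For Lipschitz risks and $s=1$, the rate (1.3) is therefore $(\log\log n)^2/\log n$ on the Sobolev ellipsoid ($p=2$). On the hyperrectangle ($p=\infty$) it is $(\log\log n)^{5/2}/\log n$. Both sets have $\varepsilon$-entropy of order $1/\varepsilon$ [see Lorentz (1966)].

## 3. Priors with equal moments and distant supports

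A single coordinate can hide one bit from polynomials of low degree. The difficulty is to add up the contributions of coordinates of very different sizes while losing only a constant factor. Lemma 3.3 does this, and Theorem 3.1 applies it.

Two known devices are needed first. Lemma 3.1 is an instance of the construction of Benaloh and Leichter (1990). Lemma 3.2 is coset coding, as in Ozarow and Wyner (1984) and Calderbank and Shor (1996). The weight of a set is the sum of the weights of its elements.

**LEMMA 3.1.** *Give the indices $1,\dots,m$ nonnegative weights $u_i$, and let $T>0$. There are two laws $Q_0,Q_1$ for $(Y_1,\dots,Y_m)$, with $Y_i\in\{0,1\}^{2^{i-1}}$, whose marginals coincide on every set of weight less than $T$ and have disjoint supports on every set of weight at least $T$.*

PROOF. Call a draw from $Q_a$ a sharing of the bit $a$ at threshold $T$. We use induction on $m$, the case $m=0$ being trivial.

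If $u_1\ge T$, put $Y_1=a$ and share $a$ among the other indices at threshold $T$, padding with zeros.

If $u_1<T$, draw a fair bit $z$ and put $Y_1=a+z$ modulo 2. Among the other indices, share $a$ at threshold $T$ and, with independent randomization, share $z$ at threshold $T-u_1$. Index $i\ge2$ receives two strings of length $2^{i-2}$.

A set of weight at least $T$ recovers $a$ from the first sharing if it omits index 1, and from $z$ and $Y_1$ otherwise. Now consider a set of weight less than $T$. Its part of the first sharing has a law free of $a$. If it omits index 1, it sees nothing else involving $a$. If it contains index 1, its part of the second sharing is independent of $z$, so $Y_1$ is a fair bit independent of everything else it sees. $\square$

**LEMMA 3.2.** *Let $N\ge64$ and $q:=\lfloor N/3\rfloor$. There are $2^q$ laws on $\{0,1\}^N$, each uniform on every set of at most $N/20$ coordinates, such that support points of different laws differ in more than $N/20$ coordinates.*

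PROOF. Choose nested subspaces $\mathcal C\subset\mathcal C'$ of $\mathbb F_2^N$, of dimensions $q$ and $2q$, uniformly at random. A fixed nonzero vector lies in $\mathcal C'$ with probability at most $2^{-q}$, and the same holds for $\mathcal C^\perp$. At most $2^{0.29N}$ vectors have $N/20$ or fewer ones. Since $2^{1+0.29N-q}<1$, for some choice neither space contains a nonzero vector of this kind. The uniform laws on the cosets of $\mathcal C$ in $\mathcal C'$ have the stated properties. $\square$

The strings in Lemma 3.1 double in length from one index to the next, just as dyadic blocks of coordinates do. This lets the two lemmas be combined.

**LEMMA 3.3.** *Let $w_1,\dots,w_m\ge0$ have sum $\bar w>0$. There are laws $\sigma_0,\sigma_1$ on $\{0,1\}^m$ such that:*

(i) *their marginals coincide on every set of weight less than $\bar w/256$;*

(ii) *any support point of $\sigma_0$ and any support point of $\sigma_1$ differ on a set of weight at least $\bar w/256$.*

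PROOF. Arrange the weights in decreasing order. If $w_1\ge\bar w/256$, take the point masses at $(0,0,\dots,0)$ and $(1,0,\dots,0)$.

Otherwise, append zero weights until $m$ is a power of two. The added coordinates can be deleted at the end. For $6\le i<\log_2m$, put

$$B_i:=\{j:2^i<j\le2^{i+1}\},\qquad u_i:=2^iw_{2^{i+1}},\qquad\bar u:=\sum_iu_i.$$

The weight of $B_{i+1}$ is at most $2u_i$. Thus $\bar w\le128w_1+2\bar u$, and so $\bar u\ge\bar w/4$.

To draw from $\sigma_a$, share $a$ among the blocks by Lemma 3.1, with weights $u_i$ and threshold $\bar u/2$. Block $B_i$ receives $2^{i-6}\le\lfloor2^i/3\rfloor$ bits. Use them to select one of the laws of Lemma 3.2 on $\{0,1\}^{B_i}$, and draw from the selected laws independently. Set the first 64 coordinates to zero.

Let $S$ have weight less than $\bar u/40$. Call $B_i$ exposed if $|S\cap B_i|>2^i/20$. An exposed block contributes at least $u_i/20$ to the weight of $S$. The exposed blocks therefore have total $u$-weight less than $\bar u/2$, and their joint law is free of $a$. The coordinates of $S$ in unexposed blocks are fair bits, independent of each other and of the exposed blocks. Thus the marginal on $S$ is free of $a$.

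Sharings of 0 and of 1 can agree only on blocks of total $u$-weight less than $\bar u/2$. On each remaining block, the resulting vectors differ on a set of weight at least $u_i/20$. In total they differ on weight at least $\bar u/40$. Since $\bar u/40\ge\bar w/160$, both assertions follow. $\square$

**THEOREM 3.1 (Separated priors with equal moments).** *For every integer $k\ge1$ there are finitely supported $\nu_0,\nu_1\in\Omega$ that have the same moments of degree at most $k$ and whose supports are at distance at least $2^{-14}\mathcal E(k)$.*

PROOF. Put $N:=256k$ and $\lambda:=k\mathcal E(k)/(3N^{3/2})$. For $\eta\in\Theta$ define

$$w_j:=\min\{(\eta_j/\lambda)^2,\ |\eta_j/\lambda|^{2/3}\}.$$

If $\sum w_j\le N$, the finite set $J:=\{j:|\eta_j|\ge\lambda\}$ satisfies

$$\|\eta_J\|_{2/3}/k+\|\eta_{J^c}\|\le\lambda N^{3/2}/k+\lambda N^{1/2}\le\tfrac23\mathcal E(k).$$

By (1.2), some $\eta\in\Theta$ therefore has $\bar w:=\sum w_j>N$. By solidity we may take it to have finitely many nonzero coordinates, and we work on those coordinates only.

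Let $x_j:=\lceil w_j\rceil$. For $a\in\{0,1\}$, let $\nu_{j,a}$ put mass $2^{1-x_j}\binom{x_j}{l}$ at $\eta_j(2l/x_j-1)$ for each $l\in\{0,\dots,x_j\}$ of parity $a$. A finite difference of order $x_j$ annihilates polynomials of lower degree. Hence $\nu_{j,0}$ and $\nu_{j,1}$ have the same moments of degree less than $x_j$. Their supports are at distance

$$2|\eta_j|/x_j\ge\lambda\sqrt{w_j}.\tag{3.1}$$

Indeed, if $w_j\ge1$ then $|\eta_j|=\lambda w_j^{3/2}$ and $x_j\le2w_j$. Otherwise $|\eta_j|=\lambda\sqrt{w_j}$ and $x_j=1$.

With $\sigma_a$ from Lemma 3.3, define

$$\nu_a:=\int\prod_j\nu_{j,z_j}\,d\sigma_a(z).$$

These measures lie in $\Omega$ by solidity. For a monomial $\prod\theta_j^{l_j}$ of degree at most $k$, the set $S:=\{j:l_j\ge x_j\}$ has weight at most $k<\bar w/256$. The conditional expectation of the monomial given $z$ depends only on the coordinates of $z$ in $S$. By Lemma 3.3(i), its two expectations agree.

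By Lemma 3.3(ii) and (3.1), the supports are at distance at least

$$\lambda(\bar w/256)^{1/2}\ge\lambda\sqrt k=\mathcal E(k)/(3\cdot4096).\qquad\square$$

## 4. Bayes estimation of the empirical distribution

Theorem 4.1 is a converse to Theorem 3.1: it bounds $W$ by moments of a few coordinates. Lemma 4.1 is a posterior contraction bound. Theorem 4.2 combines the two for a suitable hyperprior.

**THEOREM 4.1 (Inversion inequality).** *For every integer $k\ge1$ there is a set $J=J(k)$ of at most $2k$ indices such that, for all $\omega,\pi\in\Omega$,*

$$W(\omega,\pi)\le70\,\mathcal E(k)+(Kk)^{104k}\max_{1\le l<52k}\Delta_l(\omega_J,\pi_J).$$

PROOF. We first enclose $\Theta$ in an ellipsoid. Write $\mathcal E:=\mathcal E(k)$, $\lambda:=\mathcal E/\sqrt k$ and $\psi(u):=(1+u)^{1/3}-1$. Since $\psi(u)\le\min(u,u^{1/3})$, definition (1.2) gives

$$\sum_j\psi(\theta_j^2/\lambda^2)\le(k\mathcal E/\lambda)^{2/3}+\mathcal E^2/\lambda^2=2k\qquad(\theta\in\Theta).$$

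The left side is continuous in $\theta$. Let $\eta$ maximize it, and put $x_j:=\psi(\eta_j^2/\lambda^2)$. Then $\sum x_j\le2k$ and $\psi'(\eta_j^2/\lambda^2)=\frac13(1+x_j)^{-2}$.

By quadratic convexity, the derivative at $(\eta_j^2)$ in the direction of any $(\theta_j^2)$, $\theta\in\Theta$, is nonpositive. Termwise differentiation is justified because $\psi'$ is bounded. Using $u\psi'(u)\le\psi(u)$, we obtain

$$\sum_j\frac{\theta_j^2}{(1+x_j)^2}\le3\lambda^2\sum_jx_j\le6\mathcal E^2\qquad(\theta\in\Theta).\tag{4.1}$$

Let $J:=\{j:x_j\ge1\}$, so that $m:=|J|\le2k$. By (4.1), $\|\theta_{J^c}\|\le5\mathcal E$ on $\Theta$, whence

$$W(\omega,\pi)\le10\mathcal E+W(\omega_J,\pi_J).\tag{4.2}$$

We may suppose $J$ nonempty. Put $b_j:=1/(\lambda\sqrt{x_j})$ for $j\in J$. Then

$$\sum_Jb_j^{-2}\le2\mathcal E^2,\qquad\sup_\Theta\sum_Jb_j|\theta_j|\le7k,\qquad\|b\|\le2k^2/D.\tag{4.3}$$

The second bound follows from (4.1), the Cauchy–Schwarz inequality and $\sum_J(1+x_j)^2/x_j\le8k$. The third uses $\mathcal E\ge D/k$.

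Next we smooth. Let $Y$ and $Y'$ have the laws of $(b_j\theta_j)_{j\in J}$ under $\omega$ and $\pi$. Denote the maximum in the theorem by $\Delta$. By Taylor's formula and (4.3), the characteristic functions of $Y$ and $Y'$ differ on $[-1,1]^J$ by at most

$$\Delta\sum_{l<52k}\|b\|^l+\frac{2(7k)^{52k}}{(52k)!}\le(Kk)^{104k}\Delta+2e^{-52k},\tag{4.4}$$

where we used $7e^2<52$.

Let $V$ and $V'$ be independent of $Y$ and $Y'$ and have iid coordinates with density proportional to $(\sin(u/4)/u)^4$. This density has second moment 12, and its characteristic function vanishes outside $[-1,1]$. By Fourier inversion, the densities of $Y+V$ and $Y'+V'$ differ everywhere by at most (4.4).

Since $E\|V\|_1\le7k$, Chebyshev's inequality gives $\Pr(\|V\|_1>8k)\le24/k$. Each smoothed law therefore has mass at most $24/k$ outside the $\ell_1$ ball of radius $15k$. That ball has volume $(30k)^m/m!\le e^{30k}$. It follows that the two smoothed vectors can be coupled to agree except with probability

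$$25/k+(Kk)^{104k}\Delta.$$

Extend this coupling to the underlying pairs $(\theta_J,V)$ and $(\theta'_J,V')$ by conditional distributions. When the smoothed vectors agree,

$$\|\theta_J-\theta'_J\|\le\|(V_j/b_j)\|+\|(V'_j/b_j)\|,$$

and otherwise the distance is at most $2D$. By (4.3), each norm on the right has expectation at most $5\mathcal E$. Therefore

$$W(\omega_J,\pi_J)\le10\mathcal E+50D/k+(Kk)^{104k}\Delta.$$

Now use (4.2) and $D/k\le\mathcal E$. $\square$

REMARK 4.1 (A sharp Jackson theorem). Let $E_k$ be the worst error of best uniform approximation on $\Theta$ of a 1-Lipschitz function by polynomials of degree at most $k$ in the coordinates. By the Hahn–Banach and Kantorovich–Rubinstein theorems, $2E_k$ is the supremum of $W(\omega,\pi)$ over pairs with equal moments up to degree $k$. Theorems 3.1 and 4.1, with Lemma 2.2, give $c\,\mathcal E(k)\le E_k\le C\,\mathcal E(k)$ for all $k\ge1$. For $k<52$, use $E_k\le D$.

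For the rest of this section, the observations are independent with $X_i\sim P_{\omega_i}$, and $G:=n^{-1}\sum\omega_i$. This covers both compound and iid sampling. The next lemma uses the methods of Ghosal, Ghosh and van der Vaart (2000) and Walker (2004).

**LEMMA 4.1.** *Let $\Omega'$ be the set of probabilities on a compact subset of $\Theta$, and suppose that every $\omega_i\in\Omega'$. Let $n^{-1/2}\le\varepsilon\le1$, and let $\Lambda'$ be a hyperprior on $\Omega'$ giving mass at least $e^{-n\varepsilon}$ to every open $d$-ball of radius $\varepsilon$ in $\Omega'$. Then its posterior mean $\beta'$ satisfies $E\,d(\beta',G)\le K\varepsilon^{1/6}$.*

PROOF. For $g\ge0$, the arithmetic–geometric mean inequality gives

$$E\prod_ig(X_i)\le(P_Gg)^n.\tag{4.5}$$

Put $Z(B):=\int_B\prod_i(p_\pi/p_G)(X_i)\,d\Lambda'(\pi)$ and $Z:=Z(\Omega')$. Restrict the integral to the $\varepsilon$-ball about $G$. Jensen's inequality, (4.5) and Lemma 2.1 then give $EZ^{-1}\le e^{Kn\varepsilon}$.

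A $2\varepsilon$-separated subset of $\Omega'$ has at most $e^{n\varepsilon}$ points, so that many balls of radius $2\varepsilon$ cover $\Omega'$. Suppose that the center of such a ball $B$ is at $v$-distance at least $\gamma+2\varepsilon$ from $G$. Then some event $A$ has $P_\pi A-P_GA\ge\gamma$ for all $\pi\in B$. With $g:=\exp(2\gamma1_A)$, the Cauchy–Schwarz inequality, (4.5) and Hoeffding's lemma yield

$$\big(E\sqrt{Z(B)}\big)^2\le\sup_{\pi\in B}\big(P_Gg\cdot P_\pi g^{-1}\big)^n\le e^{-n\gamma^2}.$$

Hence

$$E\frac{Z(B)}Z\le E\Big(\frac{Z(B)}Z\Big)^{1/4}\le\big(E\sqrt{Z(B)}\big)^{1/2}(EZ^{-1})^{1/4}\le e^{(Kn\varepsilon-n\gamma^2)/4}.$$

Take $\gamma$ to be a large multiple, depending on $D$, of $\sqrt\varepsilon$. All these balls together then have expected posterior mass at most $e^{-n\varepsilon}\le\varepsilon$. On the other balls $v(\pi,G)\le\gamma+4\varepsilon$, so $d(\pi,G)\le K\varepsilon^{1/6}$. Boundedness and convexity of $d$ complete the proof. $\square$

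We now construct the hyperprior. For $h\ge1$, let

$$I_h:=[h]\cup J(1)\cup\dots\cup J(h),\qquad\Theta_h:=\{\theta_{I_h}:\theta\in\Theta\}\subset\Theta.$$

Then $|I_h|\le3h^2$. For each $M\ge1$, fix an $M^{-1}$-net in $\Theta_h$ with at most $(KM)^{3h^2}$ points. To draw from $\Lambda_h$, choose $M$ with probability $2^{-M}$, take $M$ independent uniform points of the net, and form their empirical distribution. Put

$$\Lambda:=\sum_{h\ge1}q_h\Lambda_h,\qquad q_h\propto\exp(-e^h).\tag{4.6}$$

The atoms of $\Lambda$ are weakly dense in $\Omega$, so $\Lambda$ has full support.

**THEOREM 4.2 (Wasserstein rate).** *For large $n$ and all $\omega_1,\dots,\omega_n\in\Omega$, the posterior mean $\beta$ under (4.6) satisfies $E\,W(\beta,G)\le C\,\mathcal E(k_n)$.*

PROOF. The empirical distribution of $M$ draws from a probability $\omega$ on $\Theta_h$ has expected squared $d$-distance at most $e^{D^2}/M$ from $\omega$. Moving a good sample to the net shows that

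$$\Lambda_h\{\pi:d(\pi,\omega)\le KM^{-1/2}\}\ge2^{-M}(KM)^{-3h^2M}.$$

Take $M:=\lceil\sqrt n\rceil$ and $\varepsilon:=n^{-1/5}$. For large $n$ and $h\le2\log n$, every open $\varepsilon$-ball of probabilities on $\Theta_h$ then has $\Lambda_h$-mass at least $\exp(-n^{3/5})$.

Let $h_0:=\lfloor\frac12\log n\rfloor$, so that $q_{h_0}\ge e^{-\sqrt n}$. Split (4.6) into the sum over $h\le h_0$, the individual terms with $h_0<h\le2\log n$, and a remainder. After normalization, every piece except the remainder satisfies the prior mass condition of Lemma 4.1, on $\Theta_{h_0}$ or on its own $\Theta_h$.

The posterior under such a piece depends only on the $I_h$-coordinates of the data. Their law is unchanged when each $\omega_i$ is projected onto $I_h$. The posterior mean under that piece is therefore within expected $d$-distance $Kn^{-1/30}$ of $G_{I_h}$.

The remainder has prior mass at most $Ce^{-n^2}$. Let $Z_*$ be its contribution to the integrated likelihood ratio $Z$ under $\Lambda$. By (4.5), Jensen's inequality and Lemma 2.1, $EZ_*\le Ce^{-n^2}$ and $EZ^{-1}\le K^n$. Its expected posterior weight is thus at most

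$$E(Z_*/Z)^{1/2}\le(CK^ne^{-n^2})^{1/2}.$$

Put $k:=\lfloor k_n/4000\rfloor$ and $J:=J(k)\subset I_{h_0}$. Since $\beta$ is a convex combination of the posterior means under the pieces, and projection contracts $d$,

$$E\,d(\beta_J,G_J)\le Kn^{-1/30}\log n.$$

Also $(Kk)^{104k}=n^{0.026+o(1)}$. By (2.1), Theorem 4.1 and Lemma 2.2, $E\,W(\beta,G)\le71\,\mathcal E(k)\le C\,\mathcal E(k_n)$ for large $n$. $\square$

## 5. Compound decisions for the Gaussian shift parameter

**5.1. The regret of $\mathbf t_\Lambda$.** A component Bayes rule need not depend continuously on the prior, so we must compare the laws of the different $\beta^{(i)}$. The following lemma does this. Stability results of this kind appear in Mashayekhi (1993) and, with rates, in Han and Niles-Weed (2024). We include a short proof.

**LEMMA 5.1.** *Let $f$ be a symmetric function of $m+1$ independent observations with parameters in $\Theta$, and let $|f|\le1$. Changing one parameter changes $Ef$ by at most $2e^{4D^2}m^{-1/2}$.*

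PROOF. Let $X_0\sim P_\eta$ and $X_i\sim P_{\theta_i}$ for $1\le i\le m$, and let $\eta'$ be the replacement for $\eta$. Define $g(x)$ by fixing $X_0=x$ in $f$ and integrating out the other observations. Define $h_i(x,y)$ likewise by fixing $X_0=x$ and $X_i=y$. Each $h_i$ is symmetric.

Bessel's inequality, conditionally on $X_0$, gives

$$\sum_{i=1}^mE\big(h_i(X_0,X_i)-g(X_0)\big)^2\le1.$$

For some $i$, the function $e(x,y):=h_i(x,y)-g(x)$ thus has norm at most $m^{-1/2}$ in $L_2(P_\eta\times P_{\theta_i})$. By symmetry,

$$g(x)-g(y)=e(y,x)-e(x,y).$$

Integrate this against $P_\eta\times P_{\eta'}$. Both that measure and $P_{\eta'}\times P_\eta$ have densities of $L_2$ norm at most $e^{4D^2}$ with respect to $P_\eta\times P_{\theta_i}$. The Cauchy–Schwarz inequality gives the result. $\square$

**THEOREM 5.1 (Upper bound and admissibility).** *Let $\Theta$ be compact, solid and quadratically convex, and let $\Lambda$ be given by (4.6). For every $\varphi$ and every $L\in\mathcal L_\varphi$, the rule $\mathbf t_\Lambda$ is admissible and, for $n\ge n_0(\Theta)$,*

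$$\sup_{\boldsymbol\theta\in\Theta^n}D_n(\mathbf t_\Lambda,\boldsymbol\theta)\le C\,\varphi(\mathcal E(k_n)).$$

PROOF. By Remark 4.1 of Majumdar (1996), $\mathbf t_\Lambda$ is admissible whenever $\Theta$ is compact, $\Lambda$ has full support and the risks are bounded and uniformly equicontinuous. These conditions hold here.

By (1.1) and Jensen's inequality, both $|R(t,\omega)-R(t,\pi)|$ and $|r(\omega)-r(\pi)|$ are at most $\varphi(W(\omega,\pi))$. Hence, for all $\omega\in\Omega$ and $\theta\in\Theta$,

$$|R(\tau_\omega,\theta)-r(G_n)|\le2\varphi(2D),\qquad R(\tau_\omega,G_n)-r(G_n)\le2\varphi(W(\omega,G_n)).\tag{5.1}$$

Since $\beta^{(i)}$ is independent of $X_i$, (1.4) gives

$$D_n(\mathbf t_\Lambda,\boldsymbol\theta)=n^{-1}\sum_iE\big[R(\tau_{\beta^{(i)}},\theta_i)-r(G_n)\big].$$

The samples defining $\beta^{(i)}$ and $\beta^{(n)}$ have, up to order, the same parameters except for at most one. Using Lemma 5.1, replace each $\beta^{(i)}$ by $\beta^{(n)}$. Then (5.1) yields

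$$D_n(\mathbf t_\Lambda,\boldsymbol\theta)\le2\varphi\big(E\,W(\beta^{(n)},G_n)\big)+Kn^{-1/2}\varphi(2D).$$

Theorem 4.2, Lemma 2.2 and $W(G_{n-1},G_n)\le2D/n$ bound the first term by $C\varphi(\mathcal E(k_n))$. For large $n$, concavity bounds the second by $\varphi(2DKn^{-1/2})\le\varphi(\mathcal E(k_n))$. $\square$

**5.2. A loss for which the rate cannot be improved.** The actions are 0 and 1. Action $a$ asserts that the parameter lies in a set $S_a$, and is charged according to the distance from that set.

**THEOREM 5.2 (Lower bound).** *Let $\Theta$ be compact, solid, quadratically convex and of dimension at least two. There are sets $S_0,S_1\subset\Theta$ such that, for every $\varphi$, the loss*

$$L(a,\theta):=\tfrac12\varphi\big(1\wedge\operatorname{dist}(\theta,S_a)\big)$$

*belongs to $\mathcal L_\varphi$ and, for $n\ge n_0(\Theta)$, every compound rule, randomized or not, satisfies*

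$$\sup_{\boldsymbol\theta\in\Theta^n}D_n(\mathbf t,\boldsymbol\theta)\ge c\,\varphi(\mathcal E(k_n)).$$

PROOF. We first check (1.1) for any nonempty $S_0,S_1$. Put $u:=\|\theta-\eta\|$. Subadditivity of $\varphi$ gives $|L(a,\theta)-L(a,\eta)|\le\varphi(u)/2$. Also $0\le L\le\varphi(1)/2$ and $v(\delta_\theta,\delta_\eta)\le1\wedge u$. Since $\varphi(1)(1\wedge u)\le\varphi(u)$, (1.1) follows.

To use one loss for all $n$, we reserve a coordinate to keep the different scales apart. Let $a_j:=\max_\Theta|\theta_j|$, and relabel so that $0<a_1\le a_2$. Let $\mathcal E'$ be the quantity (1.2) for $\Theta':=\{\theta\in\Theta:\theta_1=0\}$. Lemma 2.2 gives $\mathcal E'(k)\ge a_2/k$. Adding index 1 to $J$ in (1.2), we obtain

$$\mathcal E(k)\le\sqrt2\,\big(\mathcal E'(k)+a_1/k\big)\le2\sqrt2\,\mathcal E'(k).\tag{5.2}$$

Put $\delta_k:=2^{-14}\mathcal E'(k)$. These numbers are positive and decrease to zero. For each sufficiently large integer $h$, let $m_h$ be the largest $k$ with $\delta_k\ge2^{-h}$. Theorem 3.1 gives two priors on $\Theta'$ with equal moments up to degree $m_h$ and supports at distance at least $2^{-h}$. Let $\nu_0^h,\nu_1^h$ be their images under

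$$\theta\mapsto(\theta+2^{-h}e_1)/2,$$

where $e_1$ is the first coordinate vector. For large $h$ these images lie in $\Omega$ by convexity. Their moments still agree up to degree $m_h$.

Let $S_a$ be the union over $h$ of the supports of $\nu_a^h$. Every support point of $\nu_a^h$ is at distance at least $2^{-h-2}$ from $S_{1-a}$. Within scale $h$ this follows from the separation, and between scales it follows from the first coordinate.

Given large $n$, choose $h$ with $2^{-h}\le\delta_{3k_n}<2^{1-h}$. Then $m_h\ge3k_n$. By (2.1), the total variation distance between $P_{\nu_0^h}^n$ and $P_{\nu_1^h}^n$ is at most

$$2n\Big(\sum_{l>3k_n}D^{2l}/l!\Big)^{1/2}=n^{-1/2+o(1)}\le\tfrac12.\tag{5.3}$$

Draw a fair bit $a$, and then draw $\theta_1,\dots,\theta_n$ independently from $\nu_a^h$. For every resulting $\boldsymbol\theta$, the constant action $a$ has zero loss, so $r(G_n)=0$. By (5.3), each $t_i$ differs from $a$ with probability at least $1/4$. Each such error costs at least $\varphi(2^{-h-2})/2$. The average regret, and hence its supremum, is at least

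$$\tfrac18\varphi(\delta_{3k_n}/8).$$

Finally, (5.2) and Lemma 2.2 give $\delta_{3k_n}\ge c\,\mathcal E(k_n)$, and concavity of $\varphi$ completes the proof. $\square$

Theorems 5.1 and 5.2 together prove (1.3).

REMARK 5.1 (Deconvolution). Suppose that the $X_i$ are iid $P_\omega$ with $\omega\in\Omega$ unknown. For large $n$, the minimax value of $E\,W(\hat\omega,\omega)$ lies between $c\,\mathcal E(k_n)$ and $C\,\mathcal E(k_n)$. The upper bound is Theorem 4.2. The lower bound is the two-point argument for the priors in (5.3), which are at $W$-distance at least $c\,\mathcal E(k_n)$.

REMARK 5.2 (Scope). Majumdar's qualitative theorem holds for every compact $\Theta$. Our inversion inequality uses quadratic convexity at (4.1), and the rate for an arbitrary compact set is not determined here.
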